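# Eigenvalue degeneration in distributed total least squares estimation: a sharp step size threshold and counterexamples

Claude

*Autonomous unpublished manuscript*

***Abstract*—The distributed total least squares (D-TLS) algorithm and its inverse power iteration version (IPI-D-TLS) have been analyzed under the assumption that the two smallest eigenvalues at every node stay separated. We study what happens without this assumption. For D-TLS with step sizes $c/i$, on a connected network of $K\ge2$ nodes and in dimension $N\ge K+1$, we find the exact threshold. The estimates converge for all well-posed data with spectral spread below $\Gamma$ if and only if $c\ge\sigma^2\Gamma/2$, where $\sigma^2$ is the maximum variance of the network with respect to effective resistance. It is therefore the small step sizes that fail. Below the threshold, separation is lost on an open set of data, and if the schedule has infinitely many restarts, convergence fails on the whole open set. We also show that separation cannot be removed from the convergence theorem for IPI-D-TLS when $N\ge3$. For data in a suitable open set and initial vectors drawn from any given joint density, a non-monotone step size sequence satisfies all the other assumptions and prevents convergence, with probability arbitrarily close to one.**

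***Index Terms*—Distributed estimation, total least squares, inverse power iteration, eigenvalue degeneration, effective resistance**

## I. Introduction

We consider a network in which node $k$ holds an extended data matrix $U_{k+}$ with $N$ columns. The total least squares (TLS) solution of the stacked equations is read off from the eigenvector $x^*$ for the smallest eigenvalue of $R=\sum_kR_k$, where $R_k=U_{k+}^TU_{k+}$. The nodes have to find $x^*$ by communicating with their neighbors only.

Bertrand and Moonen introduced the D-TLS algorithm for this task in [2]. It is a dual subgradient method in which each node repeatedly computes and broadcasts a local eigenvector. In [1], they replaced the eigenvector computation by one inverse power iteration, which gives the IPI-D-TLS algorithm. The guarantees in [1] for both algorithms assume that the two smallest local eigenvalues remain separated along the trajectory. Section IV-B of [1] leaves the degenerate case open. It regards this case as rare, and proposes smaller steps as one remedy for the resulting eigenvector swaps.

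General results on dual methods do not settle the question. Primal solutions are usually recovered by averaging [3], or by solving an auxiliary problem under regularity conditions [4]. Last-iterate bounds such as [5] concern the objective value. Here the output is the unaveraged local eigenvector, which may keep jumping even if the dual variables converge.

In this paper, we prove a convergence rate for D-TLS that needs no separation, and we construct examples showing that its constant is optimal. The constant involves the maximum resistance variance of the network, a quantity studied in [6]. Thresholds on $c$ for steps $c/i$ are classical in stochastic approximation [7], where they decide the rate of convergence. Here the threshold decides whether the estimates converge at all, although the iteration is noiseless and the dual problem is solved in the limit. We then transfer the examples to IPI-D-TLS.

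Section II recalls the algorithms. Section III states and discusses the results, and Section IV proves them. Section V examines degeneration in the simulation model of [1], and Section VI concludes.

## II. The D-TLS and IPI-D-TLS algorithms

The network is a connected undirected graph on $K\ge2$ nodes, with neighbor sets $\mathcal N_k$, degrees $d_k$ and Laplacian $L$. For a tuple $Y=(Y_1,\dots,Y_K)$ of scalars, vectors or matrices, let $(LY)_k=\sum_{q\in\mathcal N_k}(Y_k-Y_q)$. Tuples carry the Euclidean (Frobenius) inner product. Eigenvalues are ordered as $\lambda_1\ge\dots\ge\lambda_N$.

We call the data $(R_k)$ *well-posed* if $\lambda_N(R)$ is simple and its unit eigenvector $x^*$ has a nonzero last entry. The *spectral spread* is $\Gamma(R)=\lambda_1(R)-\lambda_N(R)$.

We write $A_k^{(i)}$ for the matrix denoted $\overline R_k^{(i)}$ in [1]. Both algorithms start from $A_k^{(1)}=R_k$ and perform

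$$A^{(i+1)}=A^{(i)}+\mu_iLX^{(i)},\qquad X_k^{(i)}=x_k^{(i)}x_k^{(i)T},\qquad \mu_i>0. \tag{1}$$

In D-TLS, $x_k^{(i)}$ is a unit eigenvector for $\lambda_N(A_k^{(i)})$, with ties broken arbitrarily. In IPI-D-TLS, it is the normalization of $(A_k^{(i)})^{-r}x_k^{(i-1)}$ with $r=1$. We allow any fixed number $r\ge1$ of inverse iterations. Note that $\sum_kA_k^{(i)}=R$ for all $i$.

We measure the error by

$$p_k^{(i)}=1-(x^{*T}x_k^{(i)})^2,\qquad p^{(i)}=\sum_kp_k^{(i)}.$$

The regressor estimate at node $k$ converges to the TLS solution if and only if $p_k^{(i)}\to0$. The assumptions of [1, Theorem IV.1] are:

1. $\sum_i\mu_i=\infty$.
2. $\sum_i\mu_i^2<\infty$.
3. The gaps $\lambda_{N-1}(A_k^{(i)})-\lambda_N(A_k^{(i)})$ are eventually bounded below by a positive constant.
4. The eigenvalues $\lambda_N(A_k^{(i)})$ are bounded below by a positive constant.

## III. Convergence properties without Assumption 3

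Let $\omega_{kq}=L^\dagger_{kk}+L^\dagger_{qq}-2L^\dagger_{kq}$ be the effective resistance between nodes $k$ and $q$. Following [6], define for probability vectors $\pi$

$$\operatorname{var}(\pi)=\frac12\sum_{k,q}\pi_k\pi_q\omega_{kq},\qquad \sigma^2=\max_\pi\operatorname{var}(\pi).$$

For example, $\sigma^2=(K-1)/4$ for a path and $\sigma^2=(K-1)/K^2$ for a complete graph. Let $t_i=\sum_{j<i}\mu_j$.

### A. Step sizes that always succeed

**Theorem III.1.** *Run D-TLS on well-posed data with $\mu_i\to0$ and $\sum_i\mu_i=\infty$. Then $A^{(i)}$ converges, $\sum_k\lambda_N(A_k^{(i)})\to\lambda_N(R)$, and for every $0<a<2/(\sigma^2\Gamma(R))$,*

$$\sum_{j\ge i}\mu_jp^{(j)}=O(e^{-at_i}). \tag{2}$$

*In particular, $p^{(i)}\to0$ if $\liminf_i t_i/\log(1/\mu_i)>\sigma^2\Gamma(R)/2$.*

Hence D-TLS with steps $c/i^\alpha$, where $c>0$ and $0<\alpha<1$, converges for all well-posed data.

### B. Step sizes that fail

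Call $(\mu_i)$ *$c$-harmonic* if $0<\inf_i i\mu_i\le\sup_i i\mu_i<\infty$ and $t_i=c\log i+O(1)$. The basic example is $\mu_i=c/i$.

Call an index $i_1$ a *restart* if $\mu_i=\mu_{i_1}$ for $i_1\le i<2i_1$, and $\mu_i\le\mu_{i_1}/20$ for $i_1/2\le i<i_1$. With $\kappa=\frac{40}{41}c\log4$, the sequence

$$\mu_i=\begin{cases}\kappa4^{-j},&4^j\le i<2\cdot4^j,\\ \kappa4^{-j}/80,&2\cdot4^j\le i<4^{j+1}\end{cases} \tag{3}$$

is $c$-harmonic and has infinitely many restarts. Every $c$-harmonic sequence satisfies Assumptions 1 and 2.

**Theorem III.2.** *Let $\Gamma>0$ and let $(\mu_i)$ be $c$-harmonic. Suppose that either $N\ge K+1$ and $c<\sigma^2\Gamma/2$, or $N\ge3$ and $c<\Gamma\max_{k,q}\omega_{kq}/8$. Then there are a node, say node 1, and a nonempty open set $\mathcal O$ of positive definite well-posed data with $\Gamma(R)<\Gamma$, such that D-TLS satisfies the following for any tie-breaking.*

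*(a) For all data in $\mathcal O$, the gap at node 1 is $O(1/i)$, so Assumption 3 fails.*

*(b) For some data in $\mathcal O$, $x_1^{(i)}$ is orthogonal to $x^*$ for infinitely many $i$.*

*(c) If there are infinitely many restarts, then $\limsup_ip_1^{(i)}\ge1/400$ for all data in $\mathcal O$.*

By (2), $\liminf_ip_1^{(i)}=0$, so the estimates in (b) and (c) have no limit. Since $t_i/\log(1/\mu_i)\to c$ for a $c$-harmonic sequence, the two theorems match.

**Corollary III.3.** *Let $N\ge K+1$ and $\Gamma>0$, and let $(\mu_i)$ be $c$-harmonic. D-TLS converges to the TLS solution for all well-posed data with $\Gamma(R)<\Gamma$ if and only if*

$$c\ge\tfrac12\sigma^2\Gamma .$$

The mechanism is as follows. Disagreement with the neighbors closes the gap of a node, while a swap reopens it by only $O(\mu_i)$. In the worst case, the disagreement still to come after iteration $i$ is roughly $i^{-2c/(\sigma^2\Gamma)}$. Below the threshold this exceeds $\mu_i$, so the gap closes again after every swap.

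### C. The IPI-D-TLS algorithm

IPI-D-TLS fails trivially if all nodes start at a common wrong eigenvector. The next result shows a failure that generic data and random initialization do not prevent.

**Theorem III.4.** *Let $N\ge3$ and $r\ge1$. There is a nonempty open set $\mathcal O'$ of positive definite well-posed data with the following property. Let the data and the initial unit vectors have any joint density on $\mathcal O'\times(S^{N-1})^K$, and let $\varepsilon>0$. Then there is a deterministic step size sequence satisfying Assumptions 1 and 2 such that, with probability at least $1-\varepsilon$, IPI-D-TLS satisfies Assumption 4 and*

$$\liminf_ip_1^{(i)}=0,\qquad\limsup_ip_1^{(i)}\ge1/400 .$$

The sequence that we construct is not monotone, and it depends on the density, on $r$ and on $\varepsilon$.

## IV. Proofs

### A. Preliminaries

Let $e=x^*$, and let $x_k$ be a unit eigenvector for $\lambda_N(A_k)$. In the decomposition $\mathbb R^N=\mathbb Re\oplus e^\perp$, write

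$$A_k-\lambda_N(A_k)I=\begin{bmatrix}\delta_k&b_k^T\\b_k&G_k\end{bmatrix}\succeq0,\qquad x_k=\begin{bmatrix}e^Tx_k\\v_k\end{bmatrix}.$$

Put $y_k=(e^Tx_k)v_k$, $\alpha_k=e^TA_ke$ and $\delta=\sum_k\delta_k$. Then $\|y_k\|^2\le\|v_k\|^2=p_k$, and the eigenvector equation gives

$$G_ky_k=-(1-p_k)b_k,\qquad v_k^TG_kv_k=-b_k^Ty_k=(1-p_k)\delta_k. \tag{4}$$

Let $\gamma=\lambda_{N-1}(R)-\lambda_N(R)>0$. Since $\sum_kA_k=R$,

$$\sum_kb_k=0,\quad\delta=\lambda_N(R)-\sum_k\lambda_N(A_k),\quad\gamma I\preceq\sum_kG_k\preceq(\Gamma(R)+\delta)I. \tag{5}$$

A superscript $+$ denotes the next iterate. The blocks of (1) are

$$\begin{aligned}b^+&=b+\mu Ly,\qquad \alpha^+=\alpha-\mu L(p_k)_k,\\ (G_k^+-\delta_k^+I)_k&=(G_k-\delta_kI)_k+\mu L(v_kv_k^T+p_kI)_k.\end{aligned} \tag{6}$$

On tuples with zero sum we also use the inner product $\langle Y,Z\rangle_*=\langle Y,L^\dagger Z\rangle$. Let $B=\|b\|_*^2$.

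**Lemma IV.1.** $B\le\sigma^2\delta\,(\Gamma(R)+\delta)$.

*Proof:* Let $\pi$ maximize the variance, and put $z_k=(L^\dagger)^{1/2}(\mathbf 1_k-\pi)$, where $\mathbf 1_k$ is the $k$-th coordinate vector. For every probability vector $\pi'$,

$$\operatorname{var}(\pi')=\sum_k\pi_k'\|z_k\|^2-\Big\|\sum_k\pi'_kz_k\Big\|^2.$$

Differentiating at $\pi$ in the direction $\mathbf 1_k-\pi$ gives $\|z_k\|^2\le\sigma^2$ (compare [6, Proposition 5.2]).

The matrix $Z=\sum_kz_kb_k^T$ has $\|Z\|_F^2=B$, because $\sum_kb_k=0$. Positive semidefiniteness gives $b_kb_k^T\preceq\delta_kG_k$. Therefore

$$B=\sum_kz_k^TZb_k\le\sum_k\big(\delta_k\,z_k^TZG_kZ^Tz_k\big)^{1/2}\le\Big(\delta\sigma^2\sum_k\operatorname{tr}(ZG_kZ^T)\Big)^{1/2}.$$

By (5), the last sum is at most $(\Gamma(R)+\delta)B$. ∎

### B. Proof of Theorem III.1

*Step 1: the matrices converge.* We use the standard distance estimate for subgradient methods, at the reference point $(R/K)_k$. Let $V=\|(A_k-R/K)_k\|_*^2$. Then

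$$\begin{aligned}V^+-V&=2\mu\sum_k\langle A_k-R/K,X_k-ee^T\rangle+\mu^2\langle X,LX\rangle\\&\le-2\mu\delta-2\mu\,(\gamma/K-\mu\|L\|)\,p,\end{aligned}$$

where we used $\|X_k-ee^T\|_F^2=2p_k$. Since $\mu_i\to0$, the tails

$$T_i=\sum_{j\ge i}\mu_jp^{(j)},\qquad\Delta_i=\sum_{j\ge i}\mu_j\delta^{(j)}$$

are finite. By (6), both diagonal blocks of each $A_k^{(i)}$ converge. By (4),

$$B^+-B=-2\mu\sum_k(1-p_k)\delta_k+\mu^2\langle y,Ly\rangle, \tag{7}$$

so $B^{(i)}$ converges. Since $\liminf\delta^{(i)}=0$, Lemma IV.1 shows that its limit is zero. Thus $A^{(i)}$ converges, $\delta^{(i)}\to0$, and $G^{(i)}$ tends to some $G^\infty$. Summing (7) and applying Lemma IV.1 yields

$$2\Delta_i\le(\sigma^2\Gamma(R)+o(1))\,\delta^{(i)}+o(1)\,T_i. \tag{8}$$

*Step 2: $T_i\le C\delta^{(i)}$ for some $C$ and all large $i$.* This estimate replaces Assumption 3. If it fails, then along a subsequence $T_i>0$ and $\delta^{(i)}/T_i\to0$. By (8), also $\Delta_i/T_i\to0$. Along a further subsequence,

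$$W_k^{(i)}:=\frac1{T_i}\sum_{j\ge i}\mu_jv_k^{(j)}v_k^{(j)T}\to W_k\succeq0,\qquad\sum_k\operatorname{tr}W_k=1.$$

By (4), $\langle W^{(i)},G^\infty\rangle\le\Delta_i/T_i+o(1)$. Hence $\langle W,G^\infty\rangle=0$. By (6),

$$G^{(i)}=G^\infty-T_iL\big(W_k^{(i)}+(\operatorname{tr}W_k^{(i)})I\big)_k+(\delta_k^{(i)}I)_k .$$

We take the inner product with the fixed tuple $W$, divide by $T_i$, and pass to the limit. Since $\langle W,G^{(i)}\rangle\ge0$, this gives

$$0\le-\langle W,LW\rangle-\big\langle(\operatorname{tr}W_k)_k,L(\operatorname{tr}W_k)_k\big\rangle .$$

The network is connected, so all $W_k$ are equal. Then (5) gives $\langle W,G^\infty\rangle\ge\gamma/K$, a contradiction.

*Step 3: the rate.* Step 2 and (8) give $\delta^{(i)}\ge a\Delta_i$ for large $i$. Hence $\Delta_{i+1}\le(1-a\mu_i)\Delta_i$, and $\Delta_i=O(e^{-at_i})$. For large $i$, choose $i'<i$ with $1\le t_i-t_{i'}\le2$. Since $T_j$ is nonincreasing,

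$$T_i\le\sum_{j=i'}^{i-1}\mu_jT_j\le C\Delta_{i'}=O(e^{-at_i}).$$

The last assertion of the theorem follows from $p^{(i)}\le T_i/\mu_i$. ∎

### C. A region in which the gap keeps closing

In this subsection and the next, the hypotheses of Theorem III.2 are in force. Fix a unit vector $e$ with nonzero last entry, and let $\mathcal Z$ be the space of zero-sum tuples of vectors in $e^\perp$.

Let $G$ be a tuple of positive semidefinite matrices on $e^\perp$ whose sum $S$ is invertible. Put $(Gf)_k=G_kf_k$ and $(\Phi z)_k=z_k-G_kS^{-1}\sum_qz_q$. Then $\Phi$ is a projection onto $\mathcal Z$, and $\Phi G$ annihilates constant tuples. The operator $M_G=\Phi GL^\dagger$ on $\mathcal Z$ therefore satisfies

$$M_GLf=\Phi Gf,\qquad\langle Lf,M_GLf\rangle_*=\min_z\sum_k(f_k-z)^TG_k(f_k-z) \tag{9}$$

for every tuple $f$. It is self-adjoint and positive semidefinite for $\langle\cdot,\cdot\rangle_*$, and it depends smoothly on $G$. The following lemma is proved in Appendix A.

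**Lemma IV.2.** *After renumbering the nodes, there are a unit vector $n\in e^\perp$ and such a tuple $G^0$ with the following properties.*

1. *$G_k^0\succ0$ for $k\ne1$, $\ker G_1^0=\mathbb Rn$, the vector $n$ is an eigenvector of every $G_k^0$, and $\sum_kG_k^0\prec\Gamma I$.*
2. *The largest eigenvalue $m_0$ of $M_{G^0}$ is simple and satisfies $0.96<2c/m_0<1$. All other eigenvalues are below $c/2$.*
3. *Its eigenvector $u^0$, with $\|u^0\|_*=1$, satisfies $u_k^0\perp n$ for all $k$, and $u_1^0\ne G_1^0(G_q^0)^{-1}u_q^0$ for some $q\in\mathcal N_1$.*

Fix $\theta$ with $2c/m_0<\theta<1$, and put $A_k^0=I+\operatorname{diag}(0,G_k^0)$. For a large integer $i_0$, we obtain a tuple $\widehat A$ from $A^0$ by two changes:

- Set the off-diagonal blocks to $b=i_0^{-\theta/2}u^0$.
- Lower the eigenvalue of $\widehat A_1$ at $n$ until it equals the smallest eigenvalue of $\widehat A_1$ on $n^\perp$. This change is $O(i_0^{-\theta})$.

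For large $i_0$, the tuple $\widehat A$ is well-posed with $x^*=e$ and spread below $\Gamma$. Its gap at node 1 is zero.

To cover IPI-D-TLS later, we allow small errors. A *perturbed trajectory* is a sequence of symmetric tuples $(A^{(i)})_{i\ge i_0}$ with $\|A^{(i_0)}-\widehat A\|<i_0^{-2}$ and

$$A^{(i+1)}=A^{(i)}+\mu_iLX^{(i)}+F^{(i)},\qquad\sum_kF_k^{(i)}=0,\qquad\|F^{(i)}\|\le\mu_i^2, \tag{10}$$

where $X^{(i)}$ is formed from exact eigenvectors, as in D-TLS. Equations (6) then hold up to $O(\mu^2)$. Below, $C$ and the implied constants may depend on the network, $G^0$, $\theta$ and $(\mu_i)$. They do not depend on $i_0$, the iteration or the trajectory.

Near $A^0$, the smallest eigenvalue at each node $k\ne1$ is uniformly separated from the rest of the spectrum. At node 1, the same is true of the pair of smallest eigenvalues. Denote this pair by $\lambda$ and $\lambda+g$, and its spectral projector by $\Pi$. Put

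$$d=d_1,\quad s=2\lambda+g,\quad\psi^2=1-(x_1^Tx_1^+)^2,\quad D=\sum_{q\in\mathcal N_1}\|(I-\Pi)x_q\|^2.$$

Both $s$ and $\Pi$ are smooth functions of $A_1$, and the gradient of $s$ is $\Pi$. Therefore

$$s^+=s+\mu D+O(\mu^2). \tag{11}$$

Moreover, $(x_q^Tx_1^+)^2\le\|\Pi x_q\|^2+O(\mu)$. Evaluating $\lambda^+=x_1^{+T}A_1^+x_1^+$ gives

$$\lambda^+\ge\lambda+g\psi^2+\mu d(1-\psi^2)-\mu(d-D)-O(\mu^2).$$

Subtracting twice this inequality from (11), we obtain

$$g^+\le g+2(\mu d-g)\psi^2-\mu D+O(\mu^2). \tag{12}$$

**Proposition IV.3.** *If $i_0$ is large enough, every perturbed trajectory satisfies $\sum_i\mu_ip^{(i)}<\infty$ and, for all $i\ge i_0$,*

$$\|A^{(i)}-A^0\|\le Ci_0^{-0.4},\quad\max_{k\ne1}p_k^{(i)}\le Ci^{-0.9},\quad D_i\ge i^{-\theta}/C,\quad g_i\le C/i,$$

$$g_{i+1}\le g_i+2(\mu_id-g_i)\psi_i^2-\tfrac12\mu_iD_i\le\max(g_i,2\mu_id)-\tfrac12\mu_iD_i. \tag{13}$$

*Proof:* The vector $x^*$ of the trajectory is within $O(i_0^{-2})$ of $e$. After rotating the whole trajectory by an orthogonal matrix $I+O(i_0^{-2})$, we may assume that $x^*=e$ and $A^{(i_0)}=\widehat A+O(i_0^{-2})$. We prove by induction that

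$$\|A^{(i)}-A^0\|\le i_0^{-0.4},\qquad B^{(i)}\le i^{-0.9},\qquad g_i\le i^{-0.9}. \tag{14}$$

This holds at $i_0$, since $\theta>0.96$. Assume that it holds for $i_0\le i\le J$.

*Step 1: the diagonal blocks move little.* For $k\ne1$, we have $v_k=-(e^Tx_k)G_k^{-1}b_k$ and $\delta_k=b_k^TG_k^{-1}b_k$. Thus $p_k+\delta_k\le CB$.

At node 1, $\|(A_1-\alpha_1I)e\|=\|b_1\|$, and the eigenvalues outside the smallest pair are separated from $\alpha_1$. Thus $\|(I-\Pi)e\|\le C\|b_1\|$, and $\delta_1\le g+CB$. Altogether, $\delta^{(i)}\le Ci^{-0.9}$.

By (11), $s_i-s_J\le C/i$. Since $\alpha_1=\delta_1+(s-g)/2$, we get $\alpha_1^{(i)}-\alpha_1^{(J)}\le Ci^{-0.9}$. The recursion for $\alpha_1$ in (6) gives

$$d\sum_{j=i}^{J-1}\mu_jp_1^{(j)}=\alpha_1^{(i)}-\alpha_1^{(J)}+\sum_{j=i}^{J-1}\mu_j\sum_{q\in\mathcal N_1}p_q^{(j)}+O(1/i)\le Ci^{-0.9}.$$

Using (6) once more, we conclude that

$$\sum_{j=i}^{J-1}\mu_jp^{(j)}\le Ci^{-0.9},\qquad\|G^{(i)}-G^{(J)}\|\le Ci^{-0.9}. \tag{15}$$

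In particular, $G^{(J)}=G^0+O(i_0^{-0.9})$, and the diagonal blocks of $A^{(J)}-A^0$ are $O(i_0^{-0.9})$.

*Step 2: the slow mode persists.* Let $M=M_{G^{(J)}}$. Its largest eigenvalue $m$ satisfies $0.48<c/m<\theta/2$, with a normalized eigenvector $u=u^0+O(i_0^{-0.9})$. Its other eigenvalues lie in $[0,c/2]$. By (4), (9) and (15),

$$MLy^{(i)}=-b^{(i)}+\rho^{(i)},\qquad\|\rho^{(i)}\|\le C\Big(i^{-0.9}\sqrt{p^{(i)}}+i^{-0.45}p^{(i)}\Big). \tag{16}$$

Hence $\ell_i=\langle u,b^{(i)}\rangle_*$ satisfies

$$\ell_{i+1}=(1-\mu_i/m)\ell_i+O(\mu_i\|\rho^{(i)}\|+\mu_i^2).$$

Over any interval $[i,2i)\cap[i_0,J)$ with $i\ge i_0$, the absolute values of these error terms sum to $O(i^{-0.9})$. Since the steps are $c$-harmonic,

$$\prod_{j=i}^{J-1}(1-a\mu_j)\asymp(i/J)^{ac}, \tag{17}$$

uniformly for $a$ in a bounded subset of $[0,\infty)$. Summing the errors over dyadic intervals, and using $c/m<1/2$, we obtain

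$$\ell_J=\big(\ell_{i_0}+O(i_0^{-0.9})\big)\prod_{j=i_0}^{J-1}(1-\mu_j/m).$$

Since $\ell_{i_0}\asymp i_0^{-\theta/2}$, it follows that

$$J^{-\theta/2}/C\le\ell_J\le CJ^{-0.48}. \tag{18}$$

*Step 3: the other modes are negligible.* Let $b_\perp$ and $z$ be the components of $b$ and $Ly$ orthogonal to $u$ for $\langle\cdot,\cdot\rangle_*$. Then $Mz=-b_\perp+\rho_\perp$ and $\langle z,Mz\rangle_*\ge(2/c)\|Mz\|_*^2$. Consequently,

$$\langle b_\perp,z\rangle_*\le-\frac1c\|b_\perp\|_*^2+C\big(\|\rho\|^2+\|\rho\|\sqrt p\big).$$

With (10), (14) and (16), this gives

$$\|b_\perp^{(i+1)}\|_*^2\le(1-2\mu_i/c)\|b_\perp^{(i)}\|_*^2+Ci^{-0.45}(\mu_ip^{(i)}+\mu_i^2).$$

The initial value is $O(i_0^{-2})$, and the last term sums to $O(i^{-1.35})$ over a dyadic interval. By (17), $\|b_\perp^{(J)}\|_*^2\le CJ^{-1.35}$. Comparing with (18),

$$b^{(J)}=\ell_J\,(u^0+o(1)), \tag{19}$$

where $o(1)$ tends to zero as $i_0\to\infty$, uniformly in $J$.

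*Step 4: node 1 disagrees with a neighbor.* Take $q$ from Lemma IV.2. The $e^\perp$-component of $(A_1-\lambda I)x_q$ is

$$(e^Tx_q)\,(b_1-G_1G_q^{-1}b_q).$$

At time $J$, its norm is at least $\ell_J/C$, by (19). On the other hand, $\|(A_1-\lambda I)x_q\|\le g+C\sqrt D$. Thus (14) and (18) give $D_J\ge J^{-\theta}/C$.

*Step 5: closing the induction.* Steps 1–4 also apply with any $i\in[i_0,J]$ in place of $J$. Since $\theta<1$, the remainder in (12) is at most $\mu_iD_i/2$. This proves (13) for $i\le J$.

Put $C_0=2d\sup_ii\mu_i$. For large $i_0$, we have $\mu_iD_i/2\ge C_0/i^2$ and $g_{i_0}\le C_0/i_0$. Hence (13) gives $g_i\le C_0/i$ for all $i\le J+1$. Finally, one step changes $A$ by $O(1/J)$. Step 1, (18) and (19) therefore give

$$B^{(J+1)}\le CJ^{-0.96},\qquad\|A^{(J+1)}-A^0\|\le Ci_0^{-0.48}.$$

For large $i_0$, this proves (14) at $J+1$. The bounds obtained above thus hold at all times, and (15) gives $\sum_i\mu_ip^{(i)}<\infty$. ∎

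### D. Restarts and the proof of Theorem III.2

When the gap is small relative to the step, the local eigenvector oscillates, and the oscillation reopens the gap. This feedback resembles the self-stabilization of gradient descent in [8]. We show that small oscillations cannot absorb a restart.

**Proposition IV.4.** *If there are infinitely many restarts, every perturbed trajectory has $\limsup_ip_1^{(i)}\ge1/400$.*

*Proof:* Suppose not. Write $x^{(i)}=x_1^{(i)}$, with signs chosen so that $x^{*T}x^{(i)}>0$ for large $i$. Put

$$E_i=(A_1^{(i+1)}-A_1^{(i)})/\mu_i,\qquad\chi_i=\|x^{(i+1)}-x^{(i)}\|.$$

We have $\|X_1-X_q\|_2\le\sqrt{p_1}+\sqrt{p_q}$, and $p_q\to0$ for $q\ne1$. Hence $\|E_i\|_2\le d/20$ and $\psi_i\le\chi_i\le1/10$ for large $i$.

Let $i_1$ be a large restart, and put $\mu=\mu_{i_1}$. On $[i_1/2,i_1)$, the sum of the $\mu_iD_i$ is at least $i_1^{-\theta}/C$, whereas $g_i=O(1/i_1)$. Iterating the consequence $g_{i+1}\le\max(g_i-\mu_iD_i/2,\,2\mu_id)$ of (13) over this interval gives

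$$g_{i_1}\le\mu d/10. \tag{20}$$

Suppose that $i_1<i<2i_1$ and $g_i\le\mu d/5$. Let $z$ be a unit vector in the range of $\Pi_i$ that is orthogonal to $x^{(i)}$. The eigenvector equations at times $i-1$ and $i$ give

$$\mu z^TE_{i-1}x^{(i-1)}=(g_i+\lambda^{(i)}-\lambda^{(i-1)})\,z^Tx^{(i-1)}.$$

Here $|\lambda^{(i)}-\lambda^{(i-1)}|\le\mu d/20$ and $|z^Tx^{(i-1)}|\le\chi_{i-1}$. Therefore $|z^TE_{i-1}x^{(i)}|\le0.3\,d\chi_{i-1}$. Using times $i$ and $i+1$ in the same way gives $|z^TE_ix^{(i)}|\le0.3\,d\chi_i$.

The projector $\Pi$ and the projectors $X_q$ of the neighbors change by $O(\mu)$ per step. Thus

$$z^T(E_{i-1}-E_i)x^{(i)}=d\,(z^Tx^{(i-1)})(x^{(i-1)T}x^{(i)})+O(\mu),$$

and $|z^Tx^{(i-1)}|\ge\psi_{i-1}-O(\mu)$. Since $\chi_{i-1}\le1/10$, the right-hand side has absolute value at least $0.99\,d\chi_{i-1}-O(\mu)$. Combining these estimates,

$$\chi_{i-1}\le\tfrac12\chi_i+O(\mu). \tag{21}$$

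Now let $i_1<J\le2i_1$, and suppose that $g_i\le\mu d/5$ on $[i_1,J)$. By (21), $\chi_i\le2^{i-J+1}/10+O(\mu)$ on that interval. Hence $\sum_{i=i_1}^{J-1}\chi_i^2\le1/75+O(1/i_1)\le1/50$. By (13) and (20),

$$g_J\le\frac{\mu d}{10}+\frac{2\mu d}{50}-\frac\mu2\sum_{i=i_1}^{J-1}D_i\le\frac{\mu d}5-\frac\mu2\sum_{i=i_1}^{J-1}D_i.$$

By induction, this inequality holds at $J=2i_1$. There the sum is at least $i_1^{1-\theta}/C$, which makes $g_J$ negative for large $i_1$. This is a contradiction. ∎

It remains to move the starting time from $i_0$ to 1. This is done with the following lemma, proved in Appendix B.

**Lemma IV.5.** *For every symmetric tuple $A'$ and every $\mu>0$, there is a symmetric tuple $A$ from which every D-TLS step of size $\mu$ leads to $A'$. For each neighborhood of $A'$, all such steps from tuples sufficiently close to $A$ end in that neighborhood.*

*Proof of Theorem III.2:* Start D-TLS at time $i_0$ from $\widehat A$, with $\tau nn^T$ added at node 1, where $|\tau|<i_0^{-2}$. Then $x^*=e$. Until the first tie at node 1, the vector $n$ is an eigenvector of all local matrices, $x_k\perp n$ for $k\ne1$, and either $x_1=\pm n$ or $x_1\perp n$.

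Fix which of these two alternatives occurs at each time before $i$. The restrictions of the $A_k^{(i)}$ to $n^\perp$ are then independent of $\tau$, and $n^TA_1^{(i)}n$ equals $\tau$ plus a constant. So at most one value of $\tau$ with this history has its first tie at time $i$. Only countably many values ever produce a tie, and we choose $\tau$ outside this set.

Suppose that $x_1^{(i)}=\pm n$ only finitely often. Then $\lambda+g=n^TA_1n$ is eventually constant. By (11), for large $i$,

$$g_i-g_{i+1}=\mu_iD_i+O(\mu_i^2)\ge i^{-1-\theta}/C.$$

Summing gives $g_i\ge i^{-\theta}/C$, which contradicts Proposition IV.3. Thus $x_1^{(i)}=\pm n\perp x^*$ infinitely often.

Apply Lemma IV.5 to this starting tuple $i_0-1$ times, with steps $\mu_{i_0-1},\dots,\mu_1$. We obtain a tuple at time 1 that reaches it exactly. We also obtain an open neighborhood of that tuple whose trajectories are all within $i_0^{-2}$ of $\widehat A$ at time $i_0$.

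The sum $R$ is conserved, so a small enough neighborhood consists of well-posed tuples with spread below $\Gamma$. Adding a fixed large multiple of $I$ to all matrices makes them positive definite, and changes no eigenvector, gap or spread. This defines $\mathcal O$ and proves (b). Parts (a) and (c) follow from Propositions IV.3 and IV.4. ∎

### E. Proof of Theorem III.4

Take the sequence (3) with $\Gamma=1$ and $c<\max\omega_{kq}/8$. Let $\mathcal O'$ be the open ball of radius $i_0^{-2}$ around $\widehat A$. For large $i_0$, its members are well-posed, and all matrices on perturbed trajectories are $\succeq\frac34I$. The latter also holds for finite initial segments satisfying (10), since they can be continued by exact steps.

We build the new step size sequence from blocks indexed by $j\ge i_0$. Block $j$ consists of $n_j$ steps of size $\zeta_j$, followed by one step of size $\mu_j$. We require

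$$n_j\zeta_j\|L\|\sqrt K\le\mu_j^2/2. \tag{22}$$

Assumptions 1 and 2 then hold.

Call block $j$ *successful* if the matrices $A_k$ at its start have simple smallest eigenvalues, with eigenprojectors $X_k$, and the projectors $\widetilde X_k$ used in its last step satisfy $\|\widetilde X-X\|\le\mu_j/(2\|L\|)$. By (22), a successful block acts as one step of (10). As long as the preceding blocks were successful, all matrices used within the current block are $\succeq\frac12I$.

We choose $n_j$ and $\zeta_j$ recursively. On states $(A,x)$ with positive definite matrices, one iteration is the composition of the two diffeomorphisms

$$(A,x)\mapsto\Big(A,\big(A_k^{-r}x_k/\|A_k^{-r}x_k\|\big)_k\Big),\qquad(A,x)\mapsto\big(A+\mu L(x_kx_k^T)_k,\,x\big).$$

Hence the law of the state at the start of block $j$, restricted to the event that all earlier blocks were successful, is absolutely continuous. Almost surely on this event, each $A_k$ has a simple smallest eigenvalue whose eigenvector is not orthogonal to $x_k$.

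If $\zeta_j=0$, the block performs ordinary inverse iteration on fixed matrices. So $\widetilde X\to X$ almost surely on this event as $n_j\to\infty$. Choose $n_j$ so that $\|\widetilde X-X\|<\mu_j/(4\|L\|)$ outside a part of the event of probability at most $\varepsilon2^{i_0-j-2}$. With $n_j$ fixed, $\widetilde X$ is continuous at $\zeta_j=0$. We can therefore choose $\zeta_j>0$ satisfying (22) such that block $j$ is the first unsuccessful block with probability at most $\varepsilon2^{i_0-j-1}$.

With probability at least $1-\varepsilon$, all blocks are successful. Assumption 4 then holds, and the matrices at the block starts form a perturbed trajectory. By Propositions IV.3 and IV.4, its errors $p_1$ have limit inferior zero and limit superior at least $1/400$. Since $\|\widetilde X-X\|\to0$, the same is true of the IPI-D-TLS errors. ∎

## V. Degeneration in the simulation model

The examples above are designed to be extremal. Small gaps, however, also occur for ordinary data.

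**Proposition V.1.** *Under the hypotheses of Theorem III.1, suppose that $\sum_k\lambda_{N-1}(R_k)<\lambda_N(R)$. Then the gap at some node $k$ is at most $2d_k\sup_i\mu_i$ from some iteration on.*

*Proof:* Let $\lambda$ and $\lambda+g$ be the two smallest eigenvalues at node $k$. A step adds $\mu d_kX_k$ and subtracts a matrix between $0$ and $\mu d_kI$. Hence

$$\lambda^++g^+\le\lambda+\max(g,\mu d_k),\qquad\lambda^+\ge\lambda+\min(g,\mu d_k)-\mu d_k.$$

If $g\ge\mu d_k$ at all nodes and all times, the second smallest eigenvalues never increase. This contradicts $\sum_k\lambda_N(A_k^{(i)})\to\lambda_N(R)$. So $g<\mu d_k$ at some node and some time. The two inequalities give $g^+\le\max(g,2\mu d_k)$, which proves the claim from that time on. ∎

The Monte Carlo model of [1, Section VI] has $K=20$ nodes, each with $2P$ equations, where $P=N-1$. The clean regressors at a node are independent Gaussians with a common variance of at most 1, and the noise variance is $1/4$.

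We use the following consequence of [9], [10]. Let $Z$ be a standard Gaussian matrix with $\kappa P$ rows and $P+O(1)$ columns, where $\kappa>1$. Then the two smallest eigenvalues of $Z^TZ/P$ tend in probability to $(\sqrt\kappa-1)^2$.

Interlacing with the first $P$ columns at each node gives

$$\sum_k\lambda_{N-1}(R_k)\le\big(25(\sqrt2-1)^2+o(1)\big)P<4.3P.$$

Projecting the stacked data onto the orthogonal complement of the clean column space leaves $39P$ rows of pure noise. Thus

$$\lambda_N(R)\ge\big(\tfrac14(\sqrt{39}-1)^2+o(1)\big)P>6.8P.$$

Both bounds hold with probability tending to one as $P\to\infty$. For such data, any constant in Assumption 3 for D-TLS must shrink at least in proportion to the largest step. This does not by itself imply divergence.

## VI. Conclusions

For $N\ge K+1$, D-TLS with steps $c/i$ converges for all well-posed data of spread below $\Gamma$ exactly when $c\ge\sigma^2\Gamma/2$. Smaller steps can make eigenvector swaps recur forever. For $N\ge3$, Assumption 3 cannot be removed from the convergence theorem for IPI-D-TLS, even with generic data and random initialization.

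Two questions remain open. For the plain schedule $c/i$, our divergent D-TLS examples are specially structured, and we do not know whether divergence occurs on a set of positive measure. For IPI-D-TLS, we do not know whether Theorem III.4 holds with monotone step sizes.

## Appendix

### A. Proof of Lemma IV.2

In the first case of Theorem III.2, let $\pi$ maximize the variance. In the second, let $\pi$ be uniform on two nodes at maximal resistance. In both cases, the support $\mathcal S$ of $\pi$ satisfies $2\le|\mathcal S|\le N-1$, and $c<\Gamma\operatorname{var}(\pi)/2$. Number the nodes so that $1\in\mathcal S$, and choose $\Gamma_0<\Gamma$ with

$$0.96<\frac{2c}{\Gamma_0\operatorname{var}(\pi)}<1.$$

Fix a unit vector $n\perp e$. Choose vectors $h_k\perp e,n$, for $k\in\mathcal S$, with Gram matrix $I-\sqrt\pi\sqrt\pi^{\,T}$. This is possible because that matrix has rank $|\mathcal S|-1\le N-2$. Put $h_k=0$ outside $\mathcal S$. Then $\sum_kh_kh_k^T$ is an orthogonal projector, and the tuple $\beta=(\sqrt{\pi_k}\,h_k)_k$ lies in $\mathcal Z$. Moreover, $\beta_1\ne0$ and

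$$\|\beta\|_*^2=\sum_k\pi_kL^\dagger_{kk}-\pi^TL^\dagger\pi=\operatorname{var}(\pi).$$

For $\eta>0$, define

$$G_1^0=\Gamma_0h_1h_1^T+\eta(I-nn^T),\qquad G_k^0=\Gamma_0h_kh_k^T+\eta I\quad(k\ne1).$$

Property 1 holds for small $\eta$. As $\eta\to0$, the quadratic form in (9) tends to

$$\Gamma_0\min_z\sum_{k\in\mathcal S}(h_k^Tf_k-h_k^Tz)^2=\Gamma_0\langle\beta,f\rangle^2,$$

because the vectors $(h_k^Tz)_{k\in\mathcal S}$ fill the orthogonal complement of $\sqrt\pi$. Thus $M_{G^0}$ tends to the rank-one operator $\Gamma_0\beta\langle\beta,\cdot\rangle_*$, whose nonzero eigenvalue is $\Gamma_0\operatorname{var}(\pi)$. This gives Property 2 for small $\eta$, and $u^0\to\beta/\|\beta\|_*$ for a suitable sign. In particular, $u_1^0\ne0$.

The reflection $n\mapsto-n$ commutes with $M_{G^0}$, so it maps $u^0$ to $\pm u^0$. It fixes $\beta$, so the sign is positive for small $\eta$. Hence $u_k^0\perp n$ for all $k$.

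Finally, subtracting a suitable constant tuple from $L^\dagger u^0$ gives a tuple $f$ with $Lf=u^0$ and $G^0f=m_0u^0$. Suppose that $u_1^0=G_1^0(G_q^0)^{-1}u_q^0$ for every $q\in\mathcal N_1$. Then $G_1^0(f_1-f_q)=0$ for each such $q$, and summing gives $G_1^0u_1^0=0$. Thus $m_0\|u_1^0\|^2=f_1^TG_1^0u_1^0=0$, a contradiction. ∎

### B. Proof of Lemma IV.5

We use a proximal point argument. On the affine space $\sum_kA_k=\sum_kA_k'$, the function

$$\tfrac12\|A-A'\|_*^2+\mu\sum_k\lambda_N(A_k)$$

is continuous and coercive. Let $A$ be a minimizer, and let $X$ be any tuple of rank-one eigenprojectors for the smallest eigenvalues at $A$.

Replacing $\sum_k\lambda_N(\cdot)$ by $\langle X,\cdot\rangle$ gives a smooth upper bound for the function, with equality at $A$. So $A$ also minimizes this upper bound. Its stationarity condition is $A'=A+\mu LX$, which proves the first claim.

For the second claim, consider tuples tending to $A$, with any choice of such eigenprojectors. Every limit point of these eigenprojectors is a valid choice at $A$. The resulting steps therefore tend to $A'$. ∎
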